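# PHANTOM SOLUTIONS OF THE STRONG STATIONARITY EQUATIONS FOR EQUILIBRIUM PROGRAMS WITH SHARED EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guo and Lin rewrote the strong stationarity conditions of an EPEC as smooth constrained equations and solved them by a globalized Levenberg-Marquardt method. Their convergence theorem concerns accumulation points of the primal-dual iterates. We show that it cannot be extended to limits of the strategies, even when the residual tends to zero. For any number of players, we give a linear-quadratic game with strongly convex players and a unique equilibrium on which, for every choice of the algorithmic parameters, an open set of starting points leads to a vanishing residual and a limit that is not even weakly stationary. This behavior persists under small $C^3$ perturbations of the data. Under strict complementarity and a regularity assumption, such limits correspond to critical points of an explicit function, and its nondegenerate local minimizers attract. The residual at iteration $j$ is then at least of order $j^{-1/3}$. For affine constraints, the unit-step method attains this bound, including its constant.

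**Key words:** *EPEC, strong stationarity, Levenberg-Marquardt method, unbounded multipliers, lower bound*

**Mathematics Subject Classification:** *90C30, 90C33, 65K05*

## 1 Introduction

We study the equilibrium program with shared equilibrium constraints (EPEC) in which player $k=1,\dots,N$ chooses $x^k\in\mathbb R^{n_k}$ and the shared variable $y\in\mathbb R^l$ so as to solve

$$\min_{x^k,\,y}\ f^k(z)\quad\text{s.t.}\quad 0\le G(z)\perp H(z)\ge0. \tag{1.1}$$

Here $z=(x^1,\dots,x^N,y)$, the maps $G,H$ take values in $\mathbb R^m$, and all data are of class $C^3$. For $N=1$, this is a mathematical program with equilibrium constraints (MPEC). We omit private constraints, which our examples do not need.

Guo and Lin [6], building on [7], turn the Clarke (C-), Mordukhovich (M-) and strong (S-) stationarity conditions of an EPEC into smooth equations $F(w)=0$, $w\in W$, where $w$ collects strategies, slacks and multipliers. They apply a Levenberg-Marquardt (LM) method with a globalization of the type used in [10]. Their Theorem 3.3 shows that accumulation points of $\{w^j\}$ are stationary for $\|F\|^2$ on $W$, and that convergence is superlinear under an error bound. It leaves open what happens when the multipliers diverge. One might hope that, on a well-behaved game, a vanishing residual still certifies the limit of the strategies.

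Several failures of related methods are known. Augmented Lagrangian and inexact relaxation methods may reach points that are only C-stationary or weakly stationary [8, 9]. Newton-type methods may be attracted to degenerate solutions [5], or stall at a positive residual [4, 15]. Closest to our subject are [2, 3], which show that approximate KKT sequences with unbounded multipliers can converge to nonstationary points. The existence of such a sequence does not tell us whether a given algorithm follows it, which point it selects, or at what speed.

We answer these questions for the S-stationarity equations of [6], near a strictly complementary nonstationary point that satisfies a regularity condition (Assumption 2.2). We introduce a function $\Psi$ and prove the following.

- If a strict local minimizer of $\Psi$ is an isolated critical point, then it attracts the algorithm from an open set, and the residual tends to zero. We call the corresponding strategy a *phantom solution*. Conversely, a regular limit must be critical for $\Psi$.
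- Along such a sequence, $\|F(w^j)\|\ge(1-o(1))(\eta\bar\Psi^2/(3j))^{1/3}$, where $\eta\|F\|$ is the LM parameter and $\bar\Psi$ is the limiting value of $\Psi$. Equality holds for unit steps when $G,H$ are affine. Replacing the parameter by $\eta\|F\|^\delta$, with any $0<\delta<4$, does not remove the attraction.
- Phantom solutions occur on an open set of EPECs, for every $N$ and $m$. For strongly convex quadratic MPECs with one pair of independent affine constraints, we find the exact threshold at which they appear.

Two ideas in the proofs come from the theory of gradient flows. One bounds step lengths by the decrease of the objective [1]. The other uses the objective, normalized by a power of the norm, as a Lyapunov function [11, 12].

Norms are Euclidean, $\hat p:=p/\|p\|$, and $\mathbf 1$ is the vector of ones. We write $\nabla_k$ for the transposed Jacobian with respect to $(x^k,y)$, and $\zeta\otimes h:=(\zeta^1h,\dots,\zeta^Nh)$.

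## 2 Stationarities and Phantom Solutions

**Definition 2.1.** A feasible point $z$ is *weakly stationary* if there are $u^k,v^k\in\mathbb R^m$ such that, for all $k$ and $i$,

$$\nabla_kf^k=\nabla_kG\,u^k+\nabla_kH\,v^k,\qquad u_i^kG_i=v_i^kH_i=0.$$

It is *C-stationary* if, in addition, $u_i^kv_i^k\ge0$ for all $k,i$. It is *S-stationary* if $u^k_i,v^k_i\ge0$ whenever $G_i=H_i=0$.

Let $w=(z,a,b,\alpha,\beta,\zeta)$ and $W:=\{w\mid a,b,\alpha,\beta\ge0\}$. For (1.1), the S-stationarity equations [6, (2.13)–(2.14)] are

$$F(w):=\Big(a-G,\ \ a^Tb,\ \ E^1,\dots,E^N,\ \ b-H,\ \ \sum_ka^T\alpha^k,\ \ \sum_kb^T\beta^k\Big)=0,\quad w\in W, \tag{2.1}$$

where

$$E^k:=\nabla_kf^k-\nabla_kG\,(\alpha^k-\zeta^kH)-\nabla_kH\,(\beta^k-\zeta^kG).$$

We write $F_1:=a-G$ and $F_2:=a^Tb$, and let $F_3$ collect the remaining rows.

To describe (2.1) for large $\zeta$, we use the auxiliary system

$$\Phi(z,u,\xi;\zeta):=\Big(\big(\nabla_kf^k-\nabla_kG\,u^k-\zeta^k\nabla_kH\,\xi\big)_{k=1}^N,\ G(z),\ H(z)\Big)=(0,0,h). \tag{2.2}$$

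**Assumption 2.2.** We have $G(\bar z)=0<\bar h:=H(\bar z)$. There are $\bar u$, $\bar\xi\ne0$ and $\bar\zeta>0$ with $\Phi(\bar z,\bar u,\bar\xi;\bar\zeta)=(0,0,\bar h)$. At this point, the Jacobian $\Phi'$ with respect to $(z,u,\xi)$ is square and nonsingular.

System (2.2) describes a game in which the inactive functions are frozen at $H=h$. The players' multipliers for this artificial constraint are proportional, as in Rosen's normalized equilibria [13]. The Jacobian is square when $N=1$ or $l=m$.

Other strictly complementary points are covered by interchanging $(G_i,a_i,\alpha_i)$ with $(H_i,b_i,\beta_i)$. This moves the terms $a_i\sum_k\alpha_i^k$ and $b_i\beta_i^k$ between the last two rows of (2.1). Our proofs use only that each of these nonnegative terms occurs in exactly one of those rows.

Consider the smooth cone

$$\mathcal C:=\{q=(\zeta,\zeta\otimes h)\mid\zeta>0,\ h\in\mathbb R^m\},$$

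and let $\mathcal S$ be its set of unit vectors. System (2.2) is invariant under $(\zeta,\xi)\mapsto(s\zeta,\xi/s)$, so we may assume that $\bar q:=(\bar\zeta,\bar\zeta\otimes\bar h)\in\mathcal S$. The implicit function theorem gives a $C^2$ solution $(Z,U,\Xi)(q)$ of (2.2) on a conic neighborhood of $\bar q$ in $\mathcal C$. The maps $Z,U$ are homogeneous of degree $0$, and $\Xi$ is homogeneous of degree $-1$. Put

$$\Psi(q):=\|q\|\,\|\Xi(q)\|=\|\zeta\|\,\|\Xi(q)\|\sqrt{1+\|h\|^2},\qquad\bar\Psi:=\Psi(\bar q)>0.$$

**Definition 2.3.** Under Assumption 2.2, $\bar z$ is a *phantom solution* if $\bar q$ is a strict local minimizer and an isolated critical point of $\Psi$ on $\mathcal S$.

With $p:=(\zeta,\alpha)$, define

$$\Omega_\varepsilon:=\{w\in W\mid\|z-\bar z\|<\varepsilon,\ p\neq0,\ \|\hat p-\bar q\|<\varepsilon,\ \|F(w)\|<\varepsilon\}.$$

The next statement is an instance of the phenomenon observed in [2, 3].

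**Proposition 2.4.** *Under Assumption 2.2, $\bar z$ is not weakly stationary, and $\Omega_\varepsilon$ has nonempty interior for every $\varepsilon>0$.*

*Proof.* Weak stationarity would give $\nabla_kf^k=\nabla_kG\,\tilde u^k$ for all $k$. Then $(0,\bar u-\tilde u,\bar\xi)$ would be a nonzero vector in the kernel of $\Phi'$.

For large $s$, the equation $\Phi(z,u,\xi;\bar\zeta)=(0,-\xi/s,\bar h)$ has a solution tending to $(\bar z,\bar u,\bar\xi)$. Set $a=0$, $\beta=0$, $b=\bar h$ and $p=s\bar q+(0,u)$. Then $\|F(w)\|=\|\xi\|/s$, so $w\in\Omega_\varepsilon$ for large $s$. Finally, $\Omega_\varepsilon$ is relatively open in $W$, and $W$ is the closure of its interior. □

## 3 Behavior of the Algorithms for the Constrained Equations

Let $\theta:=\frac12\|F\|^2$. At $w\in W$, write $r:=\|F(w)\|$ and $J:=F'(w)$, and consider

$$\min_d\ F^TJd+\frac\chi2\|Jd\|^2+\frac\mu2\|d\|^2\quad\text{s.t.}\quad w+d\in W. \tag{3.1}$$

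The *LM direction* is the solution for $\chi=1$ and $\mu=\eta r$. The two methods in [6] are as follows.

**LM Algorithm:** Move to $w+d$, where $d$ is the LM direction.

**Global Algorithm:** The parameters are $\eta,\rho>0$, $\ell>1$ and $\sigma,\varrho,\varsigma\in(0,1)$.

*Step 1:* Stop if $w$ is stationary for $\theta$ on $W$. Otherwise compute the LM direction $d$.

*Step 2:* If $\|F(w+d)\|\le\varsigma r$, move to $w+d$ and return to Step 1.

*Step 3:* Put $w(s):=w+sd$ if $F^TJd\le-\rho\|d\|^\ell$. Otherwise let $w(s)$ be the projection of $w-s\nabla\theta(w)$ onto $W$. Move to $w(s)$ for the largest $s\in\{1,\varrho,\varrho^2,\dots\}$ such that $\theta(w(s))\le\theta(w)+\sigma\nabla\theta(w)^T(w(s)-w)$, and return to Step 1.

The solution of (3.1) has a multiplier $\nu\ge0$, supported on the sign-constrained coordinates, with $\nu^T(w+d)=0$ and

$$J^TF+\chi J^TJd+\mu d=\nu,\qquad\Delta:=-F^TJd=\chi\|Jd\|^2+\mu\|d\|^2+\nu^Tw. \tag{3.2}$$

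In particular, $\|Jd\|\le r$ and $\Delta\le r^2$ when $\chi=1$. We analyze the following class of methods.

**Definition 3.1.** Fix $\eta>0$, $\delta\in(0,4)$ and $\sigma_0\in(0,1)$. A step $w^+=w+td$ with $t\in(0,1]$ is *admissible* if

- $d$ solves (3.1), either with $\chi=1$ and $\mu\ge\eta r^\delta$, or with $\chi=0$ and $\mu\ge1$;
- $\theta(w^+)\le\theta(w)-\sigma_0t\Delta$.

Put $\tau:=t/\mu$. An infinite sequence of admissible steps *stalls* if it is bounded, $\inf r_j>0$ and $\tau_j\to0$.

The steps of the global algorithm are admissible with $\delta=1$ and $\sigma_0=\min\{\sigma,(1-\varsigma^2)/2\}$. A projected gradient step corresponds to $\chi=0$, $\mu=1/s$ and $t=1$.

The global algorithm does not stall. Indeed, along a bounded sequence with $\inf r_j>0$, the gradient $\nabla\theta$ has a Lipschitz constant $L$ on a ball containing all trial points. Since $\Delta\ge\mu\|d\|^2$, both searches accept as soon as $\tau\le2(1-\sigma)/L$. These remarks also apply when $\eta r$ is replaced by $\eta r^\delta$.

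For the rest of this section, Assumption 2.2 holds and $\varepsilon$ is sufficiently small. The constants in $O(\cdot)$ are uniform over $w\in\Omega_\varepsilon$ and do not grow when $\varepsilon$ decreases. For $w\in\Omega_\varepsilon$, set

$$R:=\|p\|,\quad h:=H(z),\quad q:=(\zeta,\zeta\otimes h),\quad u:=\alpha-\zeta\otimes h,\quad\xi:=-R\,G(z).$$

**Lemma 3.2.** *On $\Omega_\varepsilon$, we have $1/R=O(r)$, $\beta=O(r)$, $a=O(r/R)$, $p=q+O(1)$, and*

$$(z,u,\xi)=(Z,U,\Xi)(q/R)+O(r),\qquad F_1=\Xi(q)+O(r/R). \tag{3.3}$$

*Proof.* The numbers $b_i$ and $\alpha_i^k/R$ are bounded away from zero. The three product rows of (2.1) therefore give $a=O(r)$, $a=O(r/R)$ and $\beta=O(r)$. Hence $G(z)=O(r)$, and

$$\Phi(z,u,\xi;\zeta/R)=\big((E^k+\nabla_kH\,\beta^k)_k,\ -\xi/R,\ h\big)=(0,0,h)+O(r). \tag{3.4}$$

The map $\Phi$ is affine in $(u,\xi)$, with injective linear part at $(\bar z,\bar\zeta)$. Thus $(u,\xi)=(\bar u,\bar\xi)+O(\varepsilon)$. It follows that $p-q=(0,u)=O(1)$ and $1/R=\|G(z)\|/\|\xi\|=O(r)$.

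The inverse function theorem applied to (3.4) gives the first part of (3.3). The second follows from $F_1=a+\xi/R$ and homogeneity. □

Let dots denote derivatives along a direction $D$, with the number $R$ held fixed. Differentiating the first equality in (3.4) gives

$$B(\dot z,\dot u,\dot\xi)=-\Phi_\zeta\,\dot\zeta/R+\big((\dot E^k+\nabla_kH\,\dot\beta^k)_k,\ 0,\ \dot h\big),\qquad B=\Phi'+O(r). \tag{3.5}$$

The $O(r)$ part of $B$ accounts for $\dot\xi/R$ and for the derivative of $\nabla_kH\,\beta^k$ in $z$. Thus $B^{-1}$ is bounded. Conversely, we can prescribe $\dot\zeta,\dot h,\dot E,\dot\beta,\dot a,\dot b$ freely. We then obtain $D$ by solving (3.5) and setting $\dot\alpha=\dot u+\dot\zeta\otimes h+\zeta\otimes\dot h$.

**Lemma 3.3.** *Let $\gamma\in\{0,1\}$, and let $\dot q$ be tangent to $\mathcal C$ at $q$ with $\|\dot q\|=O(R)$. There is a direction $D$ such that*

(i) *$F_1'D=\Xi'(q)\dot q+O(r/R)$, $\ F_2'D=O(r/R)$ and $F_3'D=-\gamma F_3$;*

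(ii) *$D$ differs by $O(r+\|\dot q\|/R)$ from the vector with $p$-part $\dot q$ and all other parts zero;*

(iii) *$|D_i|=O(w_i)$ for every sign-constrained coordinate $i$.*

*Proof.* Write $\dot q=(\dot\zeta,\dot\zeta\otimes h+\zeta\otimes\dot h)$. Then $\|\dot\zeta\|/R+\|\dot h\|=O(\|\dot q\|/R)$. Prescribe

$$\dot E=-\gamma E,\qquad\dot b=\dot h-\gamma(b-h),\qquad\dot\beta_i^k=-(\gamma+\dot b_i/b_i)\beta_i^k.$$

Solve (3.5), and then set

$$\dot a_i=-\Big(\gamma+\frac{\sum_k\dot\alpha_i^k}{\sum_k\alpha_i^k}\Big)a_i.$$

These choices give $F_3'D=-\gamma F_3$.

By (3.3), the matrix and right-hand side of (3.5) differ by $O(r)$ from those of the linear system for the derivative of $(Z,U,\Xi)$ at $q/R$ in the direction $\dot q/R$. Hence

$$(\dot z,\dot u,\dot\xi)=(Z,U,\Xi)'(q/R)\,\dot q/R+O(r).$$

This proves (ii) and (iii), and shows that $\dot a=O(r/R)$. The rest of (i) follows from $F_1'D=\dot a+\dot\xi/R$ and $\Xi'(q)=\Xi'(q/R)/R^2$. □

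Since $\Xi'(q)q=-\Xi(q)$, the choice $\gamma=1$, $\dot q=q$ gives a feasible direction with

$$JD=-F+O(r/R),\qquad\|D\|=O(R). \tag{3.6}$$

In particular, $\Omega_\varepsilon$ contains no stationary point of $\theta$ on $W$.

**Lemma 3.4.** *If $w\in\Omega_\varepsilon$, $w+d\in W$ and $\|Jd\|\le r$, then the $z$-part $d_z$ of $d$ satisfies*

$$\|d_z\|+R\|F_1'd\|=O(r+\|d\|/R).$$

*Proof.* Differentiate along $d$. Put $M:=\|(\dot z,\dot u,\dot\xi)\|$ and $K:=r+(\|d\|+M)/R$. The identity $\zeta\otimes\dot h=\dot\alpha-\dot\zeta\otimes h-\dot u$ gives $\dot h=O(K)$, and hence $\dot b=O(K)$. Adding the last two rows of $Jd$ gives

$$\sum_{k,i}(\alpha_i^k\dot a_i+b_i\dot\beta_i^k)=O(K).$$

Each product on the left is at least $-r$, because $\dot a\ge-a$ and $\dot\beta\ge-\beta$. Therefore $R\|\dot a\|+\|\dot\beta\|=O(K)$. Now (3.5) gives $M=O(K)$, and the term $M/R$ can be absorbed on the left. Since $RF_1'd=R\dot a+\dot\xi$, the claim follows. □

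Let $\pi$ be the nearest-point projection onto $\mathcal C$, defined near the ray through $\bar q$, and put $V:=(\Psi\circ\pi)^2$. This function is $C^2$ and homogeneous of degree $0$. For $q\in\mathcal C$, the vector $\nabla V(q)$ is tangent to $\mathcal C$ and orthogonal to $q$. It vanishes exactly when $\hat q$ is critical for $\Psi$ on $\mathcal S$.

The next lemma is the main estimate. It shows that $V$ decreases, up to summable errors.

**Lemma 3.5.** *Consider an admissible step from $w\in\Omega_\varepsilon$. Put*

$$\lambda:=\min\{1,2-\delta/2\},\quad e:=\frac{r-r^+}r,\quad\omega:=er^\lambda,\quad T:=\frac{\tau\|\Xi(q)\|^2}{R^2}.$$

*Then, for some constant $c_0>0$,*

$$\|z^+-z\|+\|p^+-p\|/R=O(r^\lambda),\qquad\|p^+-p\|=O(eR),\qquad\tau=O(eR^2/r^2), \tag{3.7}$$

$$\log(R^+/R)=T+O(\omega), \tag{3.8}$$

$$V(p^+)\le V(p)-c_0T\|\nabla V(\hat q)\|^2+O(\omega). \tag{3.9}$$

*Proof.* For small $\varepsilon$, both kinds of steps have $\mu\ge\eta r^\delta$. Hence $\vartheta:=r/(R\sqrt\mu)=O(r^\lambda)$.

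(a) *Step lengths.* Let $D$ be as in (3.6). For small $s>0$, the vector $sD$ is feasible in (3.1), with objective value at most

$$-sr^2/2+O\big(s^2r^2(1+\vartheta^{-2})\big).$$

The optimal value is at least $-\Delta$. Taking $s$ to be a small multiple of $\vartheta^2$ gives $\vartheta^2r^2=O(\Delta)$. Admissibility gives $t\Delta=O(er^2)$. Thus $t\vartheta^2=O(e)$, which is the bound on $\tau$.

By (3.2), $\|td\|^2\le\tau\,t\Delta$. Using first the bound on $\tau$ and then $\tau\le1/\mu$, we get

$$\|td\|=O(eR),\qquad\|td\|^2=O(e\vartheta^2R^2). \tag{3.10}$$

If $\chi=1$, Lemma 3.4 gives $z^+-z=O(r+\vartheta)$. If $\chi=0$, then $\tau\le1$, so $\|td\|=O(r)$. This proves (3.7).

(b) *Motion along the cone.* Let $\dot q=O(R)$ be tangent at $q$, and take $D$ from Lemma 3.3 with $\gamma=0$. Then

$$JD=O(1/R),\qquad F^TJD=\Xi(q)^T\Xi'(q)\dot q+O(r/R^2),\qquad\nu^TD=O(\nu^Tw)=O(\Delta).$$

Multiplying the first equation of (3.2) by $\tau D$ yields

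$$(p^+-p)^T\dot q+\tau\,\Xi(q)^T\Xi'(q)\dot q=O\Big(\|td\|+\frac{\tau r}{R^2}+\frac{\tau\sqrt\Delta}R+\tau\Delta\Big).$$

By part (a), $\tau\Delta=O(er^2/\mu)$ and $\tau^2\Delta=O(e^2R^2/\mu)$. Also, $1/R=O(r)$. After division by $R^2$, the four error terms are therefore $O(er)$, $O(er)$, $O(e\vartheta)$ and $O(e\vartheta^2)$. Hence

$$(p^+-p)^T\dot q=-\tau\,\Xi(q)^T\Xi'(q)\dot q+O(R^2\omega). \tag{3.11}$$

(c) *The two recursions.* The Hessians of $V$ and $\log\|\cdot\|$ are $O(R^{-2})$. Taylor's formula, (3.10) and $p=q+O(1)$ give

$$\log\frac{R^+}R=\frac{q^T(p^+-p)}{R^2}+O(\omega),\qquad V(p^+)-V(p)=\nabla V(q)^T(p^+-p)+O(\omega).$$

Taking $\dot q=q$ in (3.11) proves (3.8). Next take $\dot q=R^2\nabla V(q)$. Since $\|\Xi(q)\|^2=V(q)/\|q\|^2$ on $\mathcal C$ and $\dot q\perp q$, we obtain

$$V(p^+)-V(p)=-\frac{\tau}{2\|q\|^4}\|\nabla V(\hat q)\|^2+O(\omega).$$

As $T=O(\tau/\|q\|^4)$, this proves (3.9). □

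The residuals decrease along admissible steps, and $\lambda\le1$. Therefore

$$\sum_j\omega_j\le\int_0^{r_0}s^{\lambda-1}\,ds=r_0^\lambda/\lambda. \tag{3.12}$$

We can now prove that phantom solutions attract.

**Theorem 3.6.** *Let $\bar z$ be a phantom solution, and fix $\eta,\delta,\sigma_0$ as in Definition 3.1. There is $\varepsilon_0>0$ such that every infinite sequence of admissible steps that starts in $\Omega_{\varepsilon_0}$ and does not stall satisfies*

$$F(w^j)\to0,\qquad z^j\to\bar z,\qquad\hat p^j\to\bar q,\qquad\|p^j\|\to\infty. \tag{3.13}$$

*In particular, for every choice of its parameters, there is a nonempty open set of starting points from which the global algorithm never stops and satisfies (3.13).*

*Proof.* Choose $\varepsilon_1$ small relative to $\varepsilon$, so that $\bar q$ is the only minimizer and the only critical point of $\Psi$ in the compact set $\{q\in\mathcal S\mid\|q-\bar q\|\le3\varepsilon_1\}$. Then choose $\varepsilon_0$ small relative to $\varepsilon_1$.

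We show by induction that $w^j\in\Omega_\varepsilon$ and $\|\hat p^j-\bar q\|\le\varepsilon_1$. Suppose that this holds up to index $j$. Lemma 3.2 gives $z^j-\bar z=O(\varepsilon_1+\varepsilon_0)$. By (3.7), $w^{j+1}\in\Omega_\varepsilon$ and $\|\hat p^{j+1}-\bar q\|\le2\varepsilon_1$. Lemma 3.2 then gives $\hat q^{j+1}=\hat p^{j+1}+O(\varepsilon_0)$. Summing (3.9) and using (3.12), we find

$$\Psi(\hat q^{j+1})^2\le\bar\Psi^2+O(\varepsilon_0^\lambda).$$

For small $\varepsilon_0$, independently of $j$, this forces $\|\hat q^{j+1}-\bar q\|<\varepsilon_1/2$. The induction is complete. Since $\Omega_\varepsilon$ contains no stationary point of $\theta$, the global algorithm never stops.

Suppose that $\inf r_j>0$. Then $\sum e_j<\infty$, and (3.7) shows that $R_j$ is bounded and $\tau_j\to0$. The other components of $w^j$ are bounded by Lemma 3.2. The sequence therefore stalls, contrary to hypothesis. Hence $r_j\to0$, and $R_j\to\infty$ by Lemma 3.2.

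Now (3.8) and (3.12) give $\sum T_j=\infty$. By (3.9), $V(p^j)$ converges and $\sum T_j\|\nabla V(\hat q^j)\|^2<\infty$. A subsequence of $\hat q^j$ thus tends to a critical point, which must be $\bar q$. Consequently $V(p^j)\to\bar\Psi^2$, and strict minimality gives $\hat q^j\to\bar q$. Lemma 3.2 yields $\hat p^j\to\bar q$ and $z^j\to\bar z$. The last assertion follows from Proposition 2.4. □

The next theorem gives the converse and the lower bound.

**Theorem 3.7.** *Let Assumption 2.2 hold, and let a sequence of admissible steps satisfy (3.13). Then $\bar q$ is a critical point of $\Psi$ on $\mathcal S$, and*

$$\liminf_{j\to\infty}\ j\,\|F(w^j)\|^{4-\delta}\ \ge\ \frac{\eta\bar\Psi^2}{4-\delta}. \tag{3.14}$$

*Proof.* The sequence eventually lies in $\Omega_\varepsilon$, and $\sum T_j=\infty$ by (3.8). If $\nabla V(\bar q)\ne0$, then (3.9) gives $V(p^j)\to-\infty$, which is impossible.

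Put $\kappa:=4-\delta$, $Y_j:=R_j^\kappa$ and $K:=\kappa\bar\Psi^{2-\delta}/\eta$. By (3.3), $r_j\ge(1-o(1))\bar\Psi/R_j$. Since $\tau_j\le1/(\eta r_j^\delta)$, it follows that $\kappa T_jY_j\le K+o(1)$. Then (3.8) gives

$$Y_{j+1}\le(Y_j+K+o(1))\exp(O(\omega_j)). \tag{3.15}$$

The tails of $\sum\omega_j$ tend to zero, so $\limsup Y_j/j\le K$. Hence $\liminf jr_j^\kappa\ge\bar\Psi^\kappa/K$, which is (3.14). □

For the parameter used in [6], neither the exponent nor the constant can be improved.

**Theorem 3.8.** *Let $G,H$ be affine, let $\bar z$ be a phantom solution, and let $\eta>0$. For small $\varepsilon_0$, the LM algorithm started in $\Omega_{\varepsilon_0}$ satisfies (3.13) and*

$$\|F(w^j)\|=(1+o(1))\Big(\frac{\eta\bar\Psi^2}{3j}\Big)^{1/3}. \tag{3.16}$$

*The same holds for the global algorithm if $\sigma\le1/2$ and $\ell>3$.*

*Proof.* Let $w\in\Omega_\varepsilon$, let $d$ be the LM direction, and put $\tilde F:=F+Jd$. Take $D$ from Lemma 3.3 with $\gamma=1$ and $\dot q=0$. Then $D=O(r)$, $\dot a_i=-(1+O(r))a_i$ and $\dot\beta^k_i=-(1+O(r))\beta^k_i$. For a large constant $C$, the vector $(1-Cr)D$ is therefore feasible in (3.1), and its linearized residual is $(\Xi(q),0,0)+O(r^2)$. Comparing objective values gives

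$$\|\tilde F\|^2+\mu\|d\|^2\le\|\Xi(q)\|^2+O(r^3). \tag{3.17}$$

We have $\|d\|^2\le r/\eta$, so Lemma 3.4 gives $\tilde F_1=\Xi(q)+O(r^2)$. It follows from (3.17) that $(\tilde F_2,\tilde F_3)=O(r^{3/2})$ and $d=O(r)$.

Since $G,H$ are affine, $F_1$ is affine and the second derivatives of $F$ are bounded for $z$ near $\bar z$. Together with (3.2), this gives

$$\|F(w+d)\|^2=\|\tilde F\|^2+O(r^{3/2}\|d\|^2)\le\|\tilde F\|^2+\mu\|d\|^2\le r^2-\Delta. \tag{3.18}$$

Thus the unit step from any point of $\Omega_\varepsilon$ is admissible with $\delta=1$ and $\sigma_0=1/2$. As $\tau_j=1/(\eta r_j)$ is nondecreasing, the sequence does not stall. The proof of Theorem 3.6 now yields (3.13).

Let $s_j:=r_jR_j$. By (3.7), $R_{j+1}/R_j\to1$, so (3.17) and (3.18) give

$$s_{j+1}^2\le\bar\Psi^2+o(1)+o(1)s_j^2.$$

Combined with the lower bound from (3.3), this shows that $s_j\to\bar\Psi$. Hence $3T_jY_j\to K$, and (3.15) holds with equality. Therefore $Y_j/j\to K$, which proves (3.16).

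Finally, if $\ell>3$, then $\rho\|d\|^\ell\le\eta r\|d\|^2\le\Delta$ for small $r$. If also $\sigma\le1/2$, then (3.18) shows that the global algorithm takes the unit step. □

**Remark 3.9.** The C- and M-stationarity equations of [6] use $u^k,v^k$ as unknowns and contain the rows $v_i^kb_i$. If their residual tended to zero while $z^j\to\bar z$, then $v^k\to0$. Under Assumption 2.2, each $\nabla_kG(\bar z)$ has full column rank, so $\bar z$ would be weakly stationary. The equations for the two weaker stationarity concepts therefore reject phantom solutions.

## 4 Examples

Let $N,m\ge1$, let $c\in\mathbb R^m$ be a positive vector, and let $x^k,y\in\mathbb R^m$. Consider

$$\min_{x^k,\,y}\ \frac12\Big\|x^k-\frac cN\Big\|^2+\frac12\|y+\mathbf 1\|^2\quad\text{s.t.}\quad0\le y\ \perp\ y+x^1+\dots+x^N\ge0. \tag{4.1}$$

Each objective is strongly convex in the player's variables, and the lower-level problem is strongly monotone. The columns of $(\nabla_kG,\nabla_kH)$ are linearly independent everywhere. Hence every local equilibrium is S-stationary [14].

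**Theorem 4.1.** *Let $A:=\|c\|>2\sqrt2$, $\ \bar s:=(A-\sqrt{A^2-8})/4$ and $z^*:=(c/N,\dots,c/N,0)$.*

(i) *The point $z^*$ is a global equilibrium of (4.1) and its only C-stationary point. Near every solution of (2.1), the distance from $w\in W$ to the solution set is $O(\|F(w)\|)$.*

(ii) *The point $(\bar s/A)z^*$ is a phantom solution, with $\bar\Psi^2=(A-\bar s)^2(1+\bar s^2)/N$.*

(iii) *Every EPEC (1.1) whose data are sufficiently $C^3$-close to those of (4.1), on a fixed neighborhood of this point, has a phantom solution.*

*Proof.* (i) At $z^*$, each player attains the minimum of its objective over $y\ge0$. At a C-stationary point, we have $v^k=x^k-c/N$, $\ u^k+v^k=y+\mathbf 1>0$ and $u^k_iv^k_i\ge0$. Thus $v^k\ge0$, which gives $H\ge c>0$. Hence $v^k=0$ and $y=0$.

The solutions of (2.1) consequently form the polyhedron

$$z=z^*,\quad a=0,\quad b=c,\quad\beta=0,\quad\alpha^k=\mathbf 1+\zeta^kc\ge0.$$

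Near a solution, the rows of $F$ show in turn that $a$, $\beta$, $y$, $x^k-c/N$, $b-c$ and $\alpha^k-\mathbf 1-\zeta^kc$ are $O(r)$. Hoffman's error bound completes the proof.

(ii) For $\zeta>0$, system (2.2) is a square linear system in $(z,u,\xi)$. Its unique solution is

$$\xi=\frac{h-c}{\sum_k\zeta^k},\qquad x^k=\frac cN+\zeta^k\xi,\qquad y=0,\qquad u^k=\mathbf 1-\zeta^k\xi.$$

Assumption 2.2 therefore holds whenever $h>0$ and $h\ne c$. Write $h=sc/A+h_\perp$ with $h_\perp\perp c$. Then

$$\Psi^2=\frac{\|\zeta\|^2}{(\sum_k\zeta^k)^2}\,\big((A-s)^2+\|h_\perp\|^2\big)\big(1+s^2+\|h_\perp\|^2\big).$$

We use $\zeta/\sum_k\zeta^k$, $s$ and $h_\perp$ as coordinates on $\mathcal S$. The first factor has the nondegenerate minimum $1/N$ at equal weights. Moreover,

$$\frac{d}{ds}\Big[(A-s)^2(1+s^2)\Big]=-2(A-s)(2s^2-As+1).$$

This derivative has a simple zero at $\bar s$, where it changes from negative to positive. Thus equal weights, $s=\bar s$ and $h_\perp=0$ give a critical point with positive definite Hessian. There $x^k=\bar sc/(AN)$.

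(iii) A $C^3$-small change of the data is a $C^2$-small change of $\Phi$, and hence of $\Xi$ and $\Psi$. The manifold $\mathcal S$ does not change. The nondegenerate local minimizer therefore persists, and so does Assumption 2.2 at that minimizer. □

For instance, let $\|c\|=3$. From an open set of starting points, both algorithms converge to $z^*/6$ instead of $z^*$, with residual tending to zero. For the LM algorithm,

$$\|F(w^j)\|=(5+o(1))\Big(\frac{\eta}{48Nj}\Big)^{1/3}.$$

Poor scaling is not needed: for $c=\mathbf 1$, Theorem 4.1 applies as soon as $m\ge9$.

For a single complementarity pair, the constant $2\sqrt2$ is an exact threshold, and it does not depend on the Hessian of the objective.

**Theorem 4.2.** *Let $N=m=1$, let $f$ be a strongly convex quadratic, and let $G,H$ be affine with linearly independent gradients. Suppose that the minimizer $z^*$ of $f$ on $\{G=0\}$ satisfies $h^*:=H(z^*)>0$.*

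(i) *If $h^*>2\sqrt2$, there is a phantom solution with $G=0$ and $H=(h^*-\sqrt{(h^*)^2-8})/4$.*

(ii) *If $h^*<2\sqrt2$, and a sequence of admissible steps satisfies $F(w^j)\to0$ and $z^j\to\bar z$ with $H(\bar z)>0$, then $\bar z=z^*$.*

*Proof.* Here (2.2) is the KKT system for minimizing $f$ subject to $G=0$ and $H=h$. Its matrix is nonsingular. The multiplier $\zeta\xi$ is the derivative of the optimal value, so it equals $c_1(h-h^*)$ for some $c_1>0$. Hence

$$\Psi=c_1|h-h^*|\sqrt{1+h^2}.$$

The critical points with $h\ne h^*$ are the roots of $2h^2-h^*h+1$. Part (i) follows as in Theorem 4.1.

For (ii), note that $\beta\to0$ and $G(z^j)\to0$. By linear independence, $\alpha-\zeta H$ and $-\zeta G$ converge to the KKT multipliers for $h=H(\bar z)$. If $\bar z\ne z^*$, the second limit is nonzero, so $|\zeta|\to\infty$. Since $\alpha\ge0$ and $\alpha-\zeta H$ is bounded, we get $\zeta\to+\infty$ and $\alpha/\zeta\to H(\bar z)$. Thus Assumption 2.2 and (3.13) hold. By Theorem 3.7, $H(\bar z)$ is a real root of $2h^2-h^*h+1$. This is impossible when $h^*<2\sqrt2$. □

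## 5 Conclusions

For the S-stationarity equations, the convergence theorem of Guo and Lin cannot be extended from primal-dual accumulation points to limits of the strategies. Strongly convex players, linear independence, a unique equilibrium and a Lipschitz error bound at every solution do not suffice. The residual can still tend to zero at a point that is not weakly stationary, from an open set of starting points and stably under perturbation of the data.

The sets of starting points constructed here have large multipliers. We do not claim that phantom solutions explain the lower success rate reported in [6] for the S-stationarity equations. The exact rate when projected gradient steps are taken remains open, as do the cases of regularization exponents $\delta\ge4$ and of limits without strict complementarity.
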